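# Linear Convergence of Dual Decomposed Learning from a Single Rounding Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

The Greedy Direction Method of Multiplier (GDMM) of Yen et al. trains a Structural SVM with oracles that examine one factor at a time. Its main guarantee is that $O(\log(1/\epsilon))$ iterations give expected sub-optimality $\epsilon$, even when the oracles sample their labels. Existing analyses combine a dual error bound with the theory of pyramidal width and generalized strong convexity. We replace all three by one elementary fact: linear inequalities that almost hold at a point hold exactly at a nearby point. Applied to a minimizer, this bounds the dual gap, and applied to a gradient, it bounds the primal gap. The resulting proof is self-contained, needs no Slater condition, covers sampled oracles, and keeps the original range of step sizes.

## 1 Introduction

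Structured predictors for language and vision often have thousands of labels per output, which makes inference too costly to repeat throughout training. Yen et al. [11] avoid it by splitting the dual of a Structural SVM into factors tied by consistency constraints. Their GDMM algorithm alternates a greedy pass on an Augmented Lagrangian with a multiplier update. Their main theorem asserts linear convergence when the pass is made by Away-step Frank-Wolfe (AFW), and a companion theorem treats Block-Greedy Coordinate Descent (BGCD).

The proof in [11] imports its two hard steps. Primal progress comes from the pyramidal width theorem and the generalized strong convexity lemma of [8], which builds on [1]. Dual progress comes from an error bound of Hong and Luo [5], proved with polyhedral multifunctions. Gidel, Pedregosa and Lacoste-Julien [2] observed that this bound does not hold for all multipliers, as [11] requires. Their repair is the closest work to ours and the simplest that we know. It keeps the imports from [8], proves a growth theorem for the dual function under a Slater condition, and obtains a linear rate after an initial phase. It treats exact oracles only.

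We simplify the argument in two ways. First, we obtain both error bounds from one variant of Hoffman's lemma [4], in a paragraph each. We never estimate the distance to an optimal set, so no growth condition is needed. Second, we track the exponential of the gap. This gives one recursion that holds from the first iteration, for random oracles, with no bound on the multipliers. Beyond first-order optimality conditions, the proof uses only Farkas' lemma and Carathéodory's theorem.

Several ingredients are borrowed. The sum of gaps and its one-step inequality are from [5, 11], and the comparison of the two AFW slopes is from [8]. Error bounds for polyhedral problems are classical [9, 10], and Zhang and Luo [12] apply Hoffman's lemma to each active set to obtain a dual error bound for strongly convex objectives. Our optimality residual is the maximal violation used in SVM solvers [6]. Exponential potentials are standard in drift analysis [3].

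## 2 Problem Formulation

Let $\mathcal F$ be a set of $m$ factors. Factor $f$ has labels $\mathcal Y_f$, a true label $\bar y_f$, and a block of variables $\alpha_f=C(e_{\bar y_f}-q_f)$, where $q_f$ is a probability vector on $\mathcal Y_f$. Thus $\alpha_f$ ranges over a simplex $\mathcal M_f$ with one vertex per label. A label $y$ is *active* if $q_f(y)>0$. With $\mathcal M=\prod_f\mathcal M_f$, the training problem is

$$\min_{\alpha\in\mathcal M}\ G(\alpha):=\tfrac12\|\Phi^T\alpha\|^2+\delta^T\alpha\quad\text{s.t.}\quad M\alpha=0. \tag{1}$$

Here $\Phi$ holds the features, $\delta$ the losses, and $M$ the consistency constraints, which do not vanish on all of $\mathcal M$. As in the analysis of [11], we take $C=1$, so that $\mathcal M$ has squared diameter at most $2m$. Other values follow by rescaling $\alpha$, which multiplies $Q$ below by $C^2$.

Following [11, Appendix B], the Augmented Lagrangian is

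$$\mathcal L(\alpha,\lambda)=G(\alpha)+\langle\lambda,M\alpha\rangle+\tfrac\rho2\|M\alpha\|^2 .$$

Let $B$ stack $\Phi^T$ on $\sqrt\rho M$. The gradient $\nabla\mathcal L$ in $\alpha$ has Lipschitz constant $Q=\|B\|^2$, and

$$\mathcal L(z,\lambda)=\mathcal L(\alpha,\lambda)+\langle\nabla\mathcal L(\alpha,\lambda),z-\alpha\rangle+\tfrac12\|B(z-\alpha)\|^2. \tag{2}$$

Put $d(\lambda)=\min_{\alpha\in\mathcal M}\mathcal L(\alpha,\lambda)$ and $d^*=\sup_\lambda d(\lambda)$. Then $d^*\le G(z)$ for every feasible point $z$ of (1), such as $z=0$. The primal and dual gaps are

$$\Delta_p(\alpha,\lambda)=\mathcal L(\alpha,\lambda)-d(\lambda),\qquad \Delta_d(\lambda)=d^*-d(\lambda).$$

A *swap at $\alpha$* is a vector $s=e_y-e_{y'}$ in a single block, with $y$ active. It moves probability from $y$ to $y'$. We measure optimality by the steepest swap,

$$\pi(\alpha,\lambda):=\max_{s\text{ a swap at }\alpha}\langle-\nabla\mathcal L(\alpha,\lambda),s\rangle\ \ge 0 .$$

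For $z\in\mathcal M$, the difference $z-\alpha$ is a nonnegative combination of swaps at $\alpha$ with total weight $\frac12\|z-\alpha\|_1\le m$. By convexity,

$$\Delta_p\le m\pi. \tag{3}$$

## 3 Dual-Decomposed Learning

### 3.1 Greedy Direction Method of Multiplier

GDMM starts from $\alpha^0=0$ and $\lambda^0=0$. Iteration $t$ obtains $\alpha^{t+1}$ from $\alpha^t$ by one of the following passes on $\mathcal L(\cdot,\lambda^t)$, and then sets $\lambda^{t+1}=\lambda^t+\eta M\alpha^{t+1}$.

**Away-step Frank-Wolfe.** The iterate $\alpha$ is stored as a convex combination, with positive weights, of a set $\mathcal A$ of vertices of $\mathcal M$.

1. Obtain a vertex $v^+$ from the oracle, and let $v^-$ maximize $\langle\nabla\mathcal L,v\rangle$ over $\mathcal A$.
2. Of the directions $v^+-\alpha$ and $\alpha-v^-$, choose the one with the smaller inner product with $\nabla\mathcal L$.
3. Do an exact line search. The step is capped at $1$ for the first direction, and at the point where the weight of $v^-$ vanishes for the second.
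4. If an away step removed $v^-$ from $\mathcal A$ (a *drop step*), repeat. Otherwise stop.

**Block-Greedy Coordinate Descent.** Let $Q_{\max}$ bound the Hessian of each block, and put

$$\Gamma_f=\max_{\alpha_f+p_f\in\mathcal M_f}\Big(-\langle\nabla_f\mathcal L,p_f\rangle-\tfrac{Q_{\max}}2\|p_f\|^2\Big). \tag{4}$$

Updating $f$ means adding the maximizer to $\alpha_f$, which lowers $\mathcal L$ by at least $\Gamma_f\ge0$. The factors are grouped by training sample into $\mathcal F_1,\dots,\mathcal F_n$, and a pass has $n$ steps. As in the analysis of [11], each step draws $i$ uniformly and updates the factor of $\mathcal F_i$ chosen by the oracle. It then updates the factors of $\mathcal F_i$ chosen earlier.

### 3.2 Factorwise Maximization Oracle

The oracle searches one of $\nu$ parts of its domain, chosen at random, so $\nu=1$ is the exact case. For AFW this means that, given the past, each $v_f^+$ minimizes $\langle\nabla_f\mathcal L,\cdot\rangle$ on $\mathcal M_f$ with probability at least $1/\nu$. We assume no independence between factors. For BGCD it means that the chosen factor maximizes $\Gamma_f$ on $\mathcal F_i$ with probability at least $1/\nu$.

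When $\nu>1$, AFW needs a fallback for poor samples, which Algorithm 2 of [11] leaves unspecified. We return the best among the sampled and the active labels of each factor, in the manner of [7]. The proof in [11] introduces a different fallback, whose output need not be a vertex. Appendix B-2 covers that rule too. It gives the same constants if active sets are kept per factor, and otherwise replaces $1+\nu$ by $(1+\nu)^2/2$, which is also what the calculation in [11] yields.

### 3.3 Convergence Analysis

Call $\mu_{\mathcal M}\in(0,2Q]$ *admissible* if

$$\Delta_p(\alpha,\lambda)\le\frac{\pi(\alpha,\lambda)^2}{2\mu_{\mathcal M}}\qquad\text{for all }\alpha\in\mathcal M\text{ and all }\lambda. \tag{5}$$

Lemma 3 shows that admissible constants exist. Appendix B-1 checks that the generalized geometric strong convexity constant of [11] is one of them, so the range of $\eta$ below includes the original range.

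Write $\Delta_p^t,\Delta_d^t$ for the gaps at $(\alpha^t,\lambda^t)$. In both theorems, $\tau$ depends only on problem (1) and $\rho$, and not on $\eta$, $\nu$ or $\epsilon$. We take $0<\epsilon\le\frac12$, so that $\tau$ can absorb the initial gap, which [11] leaves implicit.

**Theorem 1** (GDMM with AFW). *Let $\mu_{\mathcal M}$ be admissible and let $0<\eta\le\frac{\rho}{4+16(1+\nu)mQ/\mu_{\mathcal M}}$. Then*

$$E[\Delta_p^t+\Delta_d^t]\le\epsilon\quad\text{for }t\ge\omega\log\tfrac1\epsilon,\qquad\omega=\max\Big\{2\Big(1+\frac{4mQ(1+\nu)}{\mu_{\mathcal M}}\Big),\frac\tau\eta\Big\}.$$

For the companion theorem, let $\mu_1>0$ be any constant with

$$\sum_{i=1}^n\max_{f\in\mathcal F_i}\Gamma_f\ge\frac{\mu_1}{Q_{\max}}\Delta_p\qquad\text{for all }\alpha\in\mathcal M\text{ and all }\lambda. \tag{6}$$

This is the role that $\mu_1$ plays in [11, (53)]. Lemma 6 shows that such a constant exists. We do not claim the closed formulas that [11] gives for it.

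**Theorem 2** (GDMM with BGCD). *Let $0<\eta\le\frac{\rho}{4(1+Q_{\max}\nu/\mu_1)}$. Then*

$$E[\Delta_p^t+\Delta_d^t]\le\epsilon\quad\text{for }t\ge\omega_1\log\tfrac1\epsilon,\qquad\omega_1=\max\Big\{2\Big(1+\frac{Q_{\max}\nu}{\mu_1}\Big),\frac\tau\eta\Big\}.$$

Appendix A contains the complete proofs. Appendix B only compares our conventions with those of [11].

## 4 Appendix A: Convergence of GDMM

### 4.1 Proof of Theorem 1

All the polyhedral geometry that we need is in the following variant of Hoffman's lemma.

**Lemma 1** (Rounding). *For any finite list of affine functions $\ell_i$ on a Euclidean space, there is $\theta>0$ with the following property. For every point $x$ and every $0\le\varepsilon<1/\theta$, there is $z$ with $\|z-x\|\le\theta\varepsilon$ such that*

$$\ell_i(x)\le\varepsilon\ \Longrightarrow\ \ell_i(z)\le0\qquad\text{for all }i.$$

*Proof.* Let $I=\{i:\ell_i(x)\le\varepsilon\}$ and $P_I=\{z:\ell_i(z)\le0\ \forall i\in I\}$. If $P_I$ is empty, Farkas' lemma gives a convex combination of these $\ell_i$ equal to a constant $r_I>0$, so $\varepsilon\ge r_I$. There are finitely many index sets, so taking $\theta\ge1/r_I$ for all such $I$ excludes this case.

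Let $z$ be the projection of $x$ onto $P_I$. By optimality and Carathéodory's theorem, $x-z=\sum_{i\in J}\beta_i\nabla\ell_i$, where $J\subseteq I$, $\beta_i\ge0$, $\ell_i(z)=0$, and the gradients are linearly independent. Independence gives $\sum_i\beta_i\le\theta\|x-z\|$ once $\theta$ is large enough for each of the finitely many sets $J$. Hence

$$\|x-z\|^2=\sum_{i\in J}\beta_i\ell_i(x)\le\theta\varepsilon\|x-z\|.\qquad\square$$

We first round a minimizer to a feasible point of the same face.

**Lemma 2** (Dual Error Bound). *There is $\tau_0>0$ such that, for every $\lambda$ and every minimizer $\bar\alpha$ of $\mathcal L(\cdot,\lambda)$ on $\mathcal M$,*

$$\min\{\Delta_d(\lambda),1\}\le\tau_0\|M\bar\alpha\|^2 .$$

*Proof.* Apply Lemma 1 to the functions $\pm q_f(y)$, $\pm\mathbf 1^T\alpha_f$ and $\pm(M\alpha)_k$ of $\alpha$, with $x=\bar\alpha$ and $\varepsilon=\|M\bar\alpha\|$. Put $\tau_0=\theta^2\max\{1,Q/2\}$. If $\varepsilon\ge1/\theta$, the claim is immediate.

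Otherwise we get $z\in\mathcal M$ with $Mz=0$ and $\|z-\bar\alpha\|\le\theta\varepsilon$, at which every label inactive at $\bar\alpha$ is still inactive. Both $\pm(z-\bar\alpha)$ are therefore feasible directions at $\bar\alpha$, and the linear term of (2) vanishes. Thus

$$d^*\le G(z)=\mathcal L(z,\lambda)=d(\lambda)+\tfrac12\|B(z-\bar\alpha)\|^2\le d(\lambda)+\tau_0\varepsilon^2.\qquad\square$$

Lemma 4 of [11] omits the truncation. It is necessary, because $\|M\bar\alpha\|$ is bounded and $\Delta_d$ is not.

Next we round a gradient to one for which no swap descends.

**Lemma 3** (Primal Error Bound). *An admissible constant $\mu_{\mathcal M}$ exists.*

*Proof.* Write $\nabla\mathcal L(\alpha,\lambda)=B^Tu+\delta$, where $u=B\alpha+(0,\lambda/\sqrt\rho)$. Apply Lemma 1 at $u$, with $\varepsilon=\pi$, to the functions $u\mapsto-\langle B^Tu+\delta,e_y-e_{y'}\rangle$, where $y,y'$ are labels of a common factor. This list, and hence $\theta$, is independent of $\alpha$ and $\lambda$. If $\pi\ge1/\theta$, then (3) gives $\Delta_p\le m\theta\pi^2$.

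Otherwise we get $u'$ with $\|u-u'\|\le\theta\pi$ and $\langle B^Tu'+\delta,s\rangle\ge0$ for every swap $s$ at $\alpha$. Hence $\langle B^Tu'+\delta,z-\alpha\rangle\ge0$ for all $z\in\mathcal M$, and (2) gives

$$\mathcal L(z,\lambda)-\mathcal L(\alpha,\lambda)\ge\langle u-u',B(z-\alpha)\rangle+\tfrac12\|B(z-\alpha)\|^2\ge-\tfrac12\theta^2\pi^2 .$$

So $\mu_{\mathcal M}=\min\{1/(2m\theta),\,1/\theta^2,\,2Q\}$ is admissible. $\square$

The residual $\pi$ is attained in a single factor. A pass therefore makes progress whenever the oracle succeeds on that one factor.

**Lemma 4** (Primal Progress). *For fixed $\lambda$, an AFW pass from $\alpha$ lowers $\mathcal L$ in expectation by at least $\Delta_p(\alpha,\lambda)/\kappa$, where $\kappa=4(1+\nu)mQ/\mu_{\mathcal M}$.*

*Proof.* Let $h=\Delta_p(\alpha,\lambda)$ and $g=\nabla\mathcal L(\alpha,\lambda)$. No step increases $\mathcal L$, so we may assume $h>0$. The first step descends with slope

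$$S=\max\{a,\langle g,\alpha-v^+\rangle\},\qquad\text{where } a=\langle g,v^--\alpha\rangle\text{ is not random}.$$

Let $\pi$ be attained by a swap out of label $y$ of factor $f$. As $y$ is active, some $v\in\mathcal A$ uses it. Every term of $\sum_{k\in\mathcal F}\langle g_k,v_k-v_k^+\rangle$ is nonnegative, because the oracle is at least as good as each active label. If the oracle is exact on $f$, that term is at least $\pi$, and so $\langle g,v^--v^+\rangle\ge\pi$. Thus $S\ge a$ always, and $S\ge\pi-a$ with probability at least $1/\nu$.

Put $\gamma=\mu_{\mathcal M}h/(2mQ\pi)$, which is at most $1$ by (3), and let $\psi(x)=\max\{0,\gamma x-mQ\gamma^2\}$. The two bounds on $S$ and (5) give

$$(1+\nu)E\psi(S)\ge\psi(a)+\psi(\pi-a)\ge\gamma\pi-2mQ\gamma^2=\frac{\mu_{\mathcal M}h}{2mQ}\Big(1-\frac{\mu_{\mathcal M}h}{\pi^2}\Big)\ge\frac{\mu_{\mathcal M}h}{4mQ}.$$

Hence $E\psi(S)\ge h/\kappa$.

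A non-drop step is at least as good as a step of size $\gamma$: a step towards $v^+$ is optimal on $[0,1]$, and an away step that stops short of its cap is optimal on $[0,\infty)$. By (2), it lowers $\mathcal L$ by at least $\psi(S)$. On a drop step $S$ takes its least value $a$, so conditioning on a non-drop step cannot decrease the mean of $\psi(S)$. Given a non-drop first step, the expected final gap is therefore at most $(1-1/\kappa)h$.

A drop step restarts the pass with a smaller $\mathcal A$ and a gap of at most $h$. Since $\kappa\ge1$, the same bound then holds by induction on $|\mathcal A|$. No drop occurs when $|\mathcal A|=1$. $\square$

It remains to account for the multiplier update. Write $\Delta^t=\Delta_p^t+\Delta_d^t$. Let $D_t\in[0,\Delta_p^t]$ be the decrease of $\mathcal L(\cdot,\lambda^t)$ in pass $t$, and let $E_t$ denote expectation given everything before that pass.

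**Lemma 5** (Joint Progress). *Put $R=\max\{1,\Delta^0,2mQ\}$ and $\tau_1=\max\{\rho,R\tau_0\}$. If $0<\eta\le\rho/4$ and $E_tD_t\ge\frac{4\eta}\rho\Delta_p^t$ for all $t$, then*

$$E\Delta^t\le4\Delta^0(1+\eta/\tau_1)^{-t}\qquad\text{for all }t\ge0.$$

*Proof.* Let $V_t=\Delta^t-D_t$ be the sum of the gaps at $(\alpha^{t+1},\lambda^t)$. Set $\lambda^{-1}=0$ and $V_{-1}=\Delta^0$, which agrees with the multiplier update because $\alpha^0=0$.

Let $\bar\alpha$ minimize $\mathcal L(\cdot,\lambda^t)$ on $\mathcal M$. Then $d(\lambda^{t-1})\le\mathcal L(\bar\alpha,\lambda^{t-1})=d(\lambda^t)-\eta\langle M\alpha^t,M\bar\alpha\rangle$. Since the sum of the gaps is $\mathcal L-2d+d^*$,

$$\Delta^t-V_{t-1}\le\eta\|M\alpha^t\|^2-2\eta\langle M\alpha^t,M\bar\alpha\rangle=\frac{2\eta}\rho x-\eta\|M\bar\alpha\|^2, \tag{7}$$

where $x=\frac\rho2\|M(\alpha^t-\bar\alpha)\|^2$. By (2) at $\bar\alpha$ and the diameter bound,

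$$x\le\tfrac12\|B(\alpha^t-\bar\alpha)\|^2\le\min\{\Delta_p^t,R/2\}.$$

In particular, (7) gives $\Delta^t-V_{t-1}\le\Delta^t/2$, that is, $\Delta^t\le2V_{t-1}$.

Let $\varphi(u)=1-e^{-u/R}$ for $u\ge0$. This function is increasing, concave and subadditive. It is at most $\min\{u,1\}$, and at least $2u/(3R)$ on $[0,R/2]$. So (7) and Lemma 2 give

$$\frac{\Delta^t-V_{t-1}}R\le\frac{3\eta}\rho\varphi(\Delta_p^t)-\frac\eta{R\tau_0}\varphi(\Delta_d^t).$$

On $[0,\Delta_p^t]$ the function $\varphi$ lies above its chord, so

$$E_te^{-D_t/R}=1-E_t\varphi(D_t)\le1-\frac{4\eta}\rho\varphi(\Delta_p^t)\le\exp\Big(-\frac{4\eta}\rho\varphi(\Delta_p^t)\Big).$$

With $c=\eta/\tau_1$, the last two displays combine to

$$E_te^{V_t/R}\le e^{V_{t-1}/R}\,e^{-c\varphi(\Delta_p^t)-c\varphi(\Delta_d^t)}\le\frac{e^{V_{t-1}/R}}{1+c\varphi(\Delta^t)}.$$

Multiply by the denominator and use $V_t\le\Delta^t$. For $W_t:=e^{V_t/R}-1=e^{V_t/R}\varphi(V_t)$, we obtain

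$$(1+c)\,E_tW_t\le W_{t-1}.$$

Finally, $\Delta^t\le2V_{t-1}\le2RW_{t-1}$, and $W_{-1}\le2\Delta^0/R$ because $\Delta^0\le R$. $\square$

**Proof of Theorem 1.** The bound on $\eta$ says that $4\eta/\rho\le1/(1+\kappa)$. By Lemma 4, the hypotheses of Lemma 5 hold. As $\eta/\tau_1\le1$, we get $E\Delta^t\le4R\cdot2^{-\eta t/\tau_1}$. For $\epsilon\le\frac12$ this is at most $\epsilon$ once $t\ge(\tau/\eta)\log(1/\epsilon)$, where $\tau=2\tau_1\log_2(8R)$. $\square$

### 4.2 Proof of Theorem 2

**Lemma 6** (Block Error Bound). *Some $\mu_1>0$ satisfies (6).*

*Proof.* Let $g=\nabla\mathcal L(\alpha,\lambda)$, let $p$ collect the maximizers in (4), and put $z=\alpha+p$ and $\sigma=-\langle g,p\rangle$. Optimality in (4) gives $\langle g+Q_{\max}p,z'-z\rangle\ge0$ for all $z'\in\mathcal M$.

Taking $z'=\alpha$ yields $Q_{\max}\|p\|^2\le\sigma$. Hence $\sum_f\Gamma_f\ge\sigma/2$, and the left side of (6) is at least $\sigma/(2m)$. Taking $z'-z$ along a swap at $z$ yields $\pi(z,\lambda)\le\sqrt2(Q+Q_{\max})\|p\|$. By convexity and Lemma 3,

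$$\Delta_p(\alpha,\lambda)\le\sigma+\Delta_p(z,\lambda)\le\Big(1+\frac{(Q+Q_{\max})^2}{\mu_{\mathcal M}Q_{\max}}\Big)\sigma.\qquad\square$$

**Proof of Theorem 2.** Put $b=\mu_1/(\nu Q_{\max})$. By (6), each step multiplies the expected primal gap by at most $e^{-b/n}$. A pass multiplies it by at most $e^{-b}\le1/(1+b)$. Hence $E_tD_t\ge\Delta_p^t/(1+1/b)\ge\frac{4\eta}\rho\Delta_p^t$, and Lemma 5 finishes the proof as before. $\square$

## 5 Appendix B: Comparison with the Original Conventions

### 5.1 B-1: The Constant $\mu_{\mathcal M}$

Equation (35) of [11] sets $\mu_{\mathcal M}=\mu P^2$. Here $P$ is the pyramidal width of $\mathcal M$, and $\mu$ is a generalized strong convexity constant, which [11] treats as common to all multipliers. To check admissibility we need only what these two constants mean.

- If $\alpha+w$ is the minimizer of $\mathcal L(\cdot,\lambda)$ nearest to $\alpha$, then $\Delta_p\le-2\langle\nabla\mathcal L,w\rangle-2\mu\|w\|^2$ [8, Lemma 9].
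- If $r\ne0$ has zero sum in each block, and $\mathcal S$ is a set of vertices with barycenter in the relative interior of $\mathcal M$, then $P\|r\|\le\max_{z\in\mathcal M,\,v\in\mathcal S}\langle r,z-v\rangle$ [8, (8)–(9)].

**Inequality (5).** Assume $w\ne0$, and let $r$ be $\frac12\operatorname{sign}(w)$ minus its mean in each block. Let $\mathcal S$ consist of a vertex maximizing $\langle r,\cdot\rangle$ and all vertices that differ from it in one factor. Entries of $r$ within a block differ by at most $1$, so $P\|r\|\le1$. Thus $\frac12\|w\|_1=\langle r,w\rangle\le\|w\|/P$. Decomposing $w$ into swaps gives

$$\Delta_p\le2\pi\|w\|/P-2\mu\|w\|^2\le\pi^2/(2\mu P^2).$$

**The bound $\mu_{\mathcal M}\le2Q$.** This follows from (5). The convex set $M\mathcal M$ has more than one point, so it contains a point $u$ that is not the image of a vertex. Minimize $\mathcal L(\cdot,0)$ on $\mathcal M$ subject to $M\alpha=u$. The constraints are linear, so there is a multiplier $\lambda$ for which the solution $\bar\alpha$ minimizes $\mathcal L(\cdot,\lambda)$ on $\mathcal M$.

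Let $v$ be a vertex made of labels active at $\bar\alpha$. By (2), $\Delta_p(v,\lambda)\ge\frac12\|B(v-\bar\alpha)\|^2>0$. Every swap at $v$ is also a swap at $\bar\alpha$, where none descends, so $\pi(v,\lambda)\le\sqrt{2Q}\,\|B(v-\bar\alpha)\|$. Now (5) forces $\mu_{\mathcal M}\le2Q$.

### 5.2 B-2: The Fallback for Poor Samples

The proof of Lemma 5 in [11] resets $v_f^+$ to $\alpha_f$ when the sampled label gives no descent. Then $v^+$ need not be a vertex, whereas the pyramidal width bound used there concerns active sets of vertices. There are two natural ways to reconcile this.

**Active sets per factor.** Let $v^-$ take the worst active label of each factor, and cap the away step where some label becomes inactive. Lemma 4 holds with the same proof, taking $v=v^-$ and inducting on the number of active labels. Theorem 1 is unchanged.

**One active set of vertices.** Keep $\mathcal A$, and rewrite $\alpha$ as a combination of vertices after each step towards $v^+$. In the notation of Lemma 4, the exact oracle has slope at least $\pi-a$. Each factor contributes a nonnegative amount to $\langle g,\alpha-v^+\rangle$, and contributes its exact amount with probability at least $1/\nu$. Hence $\nu ES\ge\pi-a$, and $(1+\nu)ES\ge\pi$. Choosing $\gamma=\mu_{\mathcal M}h/((1+\nu)mQ\pi)\le1$ gives

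$$E\psi(S)\ge\frac{\gamma\pi}{1+\nu}-mQ\gamma^2\ge\frac{\mu_{\mathcal M}h}{2(1+\nu)^2mQ}.$$

The rest of the proof is the same, so Theorem 1 holds for this variant with $(1+\nu)^2/2$ in place of $1+\nu$. The two agree at $\nu=1$. For $\nu>1$ we do not obtain the printed constant for this variant, and neither does the argument of [11]: minimizing its (37) over the step size puts $(1+\nu)^2$ in the denominator of its (38).
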